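\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=cyan]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of entropy bounds for nonlinear time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider forward-complete interconnected systems that are continuously differentiable in the state and piecewise continuous in time, with initial states in a compact set.
Yang and Liberzon bounded the topological entropy of such a system by the state dimension times the positive part of the spectral abscissa of a Metzler matrix, whose entries asymptotically bound the Jacobian blocks over the convex hulls of the reachable sets.
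We give a one-page, self-contained proof under the same hypotheses.
A weighted sum of the subsystem norms reduces the theorem to one scalar differential inequality and a count of disjoint balls.
Their upper bounds for general systems are special cases, and we include the short volume argument for their lower bound.
The method also shows that a supremum over time in their alternative upper bound can be replaced by an upper limit.
\end{abstract}

\section{Introduction}\label{sec:intro}
Topological entropy measures how fast the number of trajectories that can be told apart at a fixed precision grows with the length of observation.
It originates with Adler et al.\ \cite{AKM}, and its formulation through trajectory counting is due to Dinaburg \cite{Dinaburg} and Bowen \cite{Bowen}.
A classical estimate bounds the entropy of a Lipschitz map by the box dimension of the space times the positive part of the logarithm of the Lipschitz constant \cite[Sec.~3.2]{KH}.
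For differential equations, Boichenko and Leonov \cite{BL} obtained estimates of this kind in terms of the matrix measure of the Jacobian.

For an interconnected system, one would like a bound that uses only information about the subsystems and their couplings.
Liberzon \cite{Liberzon} gave such a bound in the time-invariant case, and Yang et al.\ \cite{YLH} treated switched systems.
Yang and Liberzon \cite[Th.~2]{YL} then bounded the entropy of a time-varying interconnection in terms of the spectral abscissa of a Metzler comparison matrix.
This is the main theorem of \cite{YL}, from which the two general upper bounds of that paper are deduced.
Its proof tracks a vector of subsystem distances, following Arcak and Maidens \cite{AM}.
It passes through five lemmas, on restarting the system, comparing trajectories and building grids, and ends with a perturbation argument for the spectral abscissa.

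Stability theory offers a way to track one scalar in place of a vector.
Weighted sums of subsystem Lyapunov functions have long been used for large-scale systems \cite{Siljak}, and the existence of suitable weights is a standard property of M-matrices \cite[Ch.~6]{BP}.
Matrix measures for norms assembled from subsystem norms were studied by Str\"om \cite{Strom} and Russo et al.\ \cite{RBS}.
Closest to our argument is the theorem of Davydov et al.\ \cite[Sec.~VI]{DJB}, in which diagonal weights give a contraction rate arbitrarily close to the one set by the spectral abscissa of a Hurwitz gain matrix.

The objective of this paper is to give a short, direct proof of \cite[Th.~2]{YL} at full strength.
The weighting and counting ideas are the classical ones just described, and we differentiate a norm by means of supporting functionals, as in Lumer \cite{Lumer} and Kato \cite{Kato}.
Our contribution is to combine these devices so that none of the intermediate results of \cite{YL}, and no theorem of contraction theory, is needed.

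Section~\ref{sec:pre} fixes the setting.
Sections~\ref{sec:tv} and~\ref{sec:inter} state the bounds for general and interconnected systems, and the latter compares our proof with the other available routes.
In Section~\ref{sec:alt}, we weaken the hypothesis of an alternative bound from \cite{YL}.
Section~\ref{sec:proof} contains the proofs of the main results, and Section~\ref{sec:end} concludes.

\emph{Notations:}
We write $\alpha(M)$ for the spectral abscissa of a square matrix $M$, that is, the maximum of the real parts of its eigenvalues.
A matrix is Metzler if its off-diagonal entries are nonnegative.
Vectors and matrices are compared entry by entry, and $\one$ is the vector of ones.
The symbols $\tr$, $\co$ and $\vol$ stand for trace, convex hull and Lebesgue measure.
Logarithms are natural.

\section{Preliminaries}\label{sec:pre}
We study the system
\begin{equation}\label{eq:sys}
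	\dot x = f(t,x), \qquad x \in \R^n,\quad t \geq t_0,
\end{equation}
under the standing assumptions of \cite{YL}.
The system is forward complete, and $f$ is continuously differentiable in $x$.
Both $f$ and its Jacobian $\J_x f$ are piecewise continuous in $t$, locally uniformly in $x$, with finite one-sided limits at a locally finite set of jump times that does not depend on $x$.
In particular, $\J_x f$ is bounded on bounded subsets of $[t_0,\infty) \times \R^n$.
The solution $\xi(t,t_0,x)$ that starts from $x$ at time $t_0$ is then unique, continuous in $(t,x)$, continuously differentiable in $x$, and locally absolutely continuous in $t$.

Throughout, the initial set $K \subset \R^n$ is compact with nonempty interior, and
\[
	K_t := \xi(t,t_0,K)
\]
is the reachable set at time $t$.
Fix a norm $|\cdot|$ on $\R^n$.
We call $E \subset K$ a \emph{$(T,\varepsilon)$-spanning set} if each $\bar x \in K$ admits an $x \in E$ with $|\xi(t,t_0,\bar x) - \xi(t,t_0,x)| < \varepsilon$ for all $t \in [t_0,t_0+T]$.
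Writing $S(T,\varepsilon)$ for the least cardinality of such a set, the \emph{topological entropy} is
\[
	h(f,t_0,K) := \lim_{\varepsilon \searrow 0} \limsup_{T \to \infty} \frac{1}{T} \log S(T,\varepsilon) \geq 0.
\]
Any two norms on $\R^n$ agree up to constant factors, which can be absorbed into $\varepsilon$.
We may therefore compute the entropy in whichever norm is convenient.

\section{Entropy of general time-varying systems}\label{sec:tv}
The \emph{matrix measure} associated with an induced norm $\|\cdot\|$ is
\[
	\mu(M) := \lim_{s \searrow 0} \frac{\|I+sM\|-1}{s}.
\]
We need only this definition and its immediate consequence $\mu(M) \leq \|M\|$.

\begin{thm}[{\cite[Th.~1]{YL}}]\label{thm:tv}
For any induced norm, let
\[
	\hat\mu := \limsup_{t \to \infty} \max_{v \in \co(K_t)} \mu(\J_x f(t,v)),
	\qquad
	\check\chi := \liminf_{t \to \infty} \min_{v \in K_t} \tr(\J_x f(t,v)).
\]
Under the assumptions of Section~\ref{sec:pre},
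\begin{equation}\label{eq:tv}
	\max\{\check\chi,0\} \leq h(f,t_0,K) \leq n \max\{\hat\mu,0\}.
\end{equation}
\end{thm}

The upper bound is the one-subsystem case of the next theorem.
Both bounds are proved in Section~\ref{ssec:tv-pf}.

\section{Entropy of interconnected systems}\label{sec:inter}
Split the state as $x = (x_1,\ldots,x_m)$ with $x_i \in \R^{n_i}$ and $n_1+\cdots+n_m = n$, so that \eqref{eq:sys} reads $\dot x_i = f_i(t,x_1,\ldots,x_m)$.
Equip each $\R^{n_i}$ with an arbitrary norm $|\cdot|_i$.
Let $\|M\|_{ij} := \max_{|u|_j = 1} |Mu|_i$, and let $\mu_i$ be the matrix measure associated with $\|\cdot\|_{ii}$.
The \emph{interconnection matrix} $A(t,v) = [a_{ij}(t,v)] \in \R^{m \times m}$ has the entries
\begin{equation}\label{eq:A}
	a_{ii}(t,v) := \mu_i(\J_{x_i} f_i(t,v)),
	\qquad
	a_{ij}(t,v) := \|\J_{x_j} f_i(t,v)\|_{ij} \quad (i \neq j).
\end{equation}
The main theorem is the following, and we prove it in Section~\ref{ssec:inter-pf}.

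\begin{thm}[{\cite[Th.~2]{YL}}]\label{thm:inter}
Under the assumptions of Section~\ref{sec:pre}, suppose that $\hat A = [\hat a_{ij}] \in \R^{m \times m}$ satisfies
\begin{equation}\label{eq:hyp}
	\hat a_{ij} \geq \limsup_{t \to \infty} \max_{v \in \co(K_t)} a_{ij}(t,v)
	\qquad \forall\, i,j \in \{1,\ldots,m\}.
\end{equation}
Then
\begin{equation}\label{eq:main}
	h(f,t_0,K) \leq n \max\{\alpha(\hat A),0\}.
\end{equation}
\end{thm}

The matrix $\hat A$ is Metzler by \eqref{eq:A} and \eqref{eq:hyp}.
It may be reducible, the norms may be nonsmooth, and the reachable sets may grow without bound.
Taking $n$ scalar subsystems gives the entrywise bound \cite[Prop.~1]{YL}.

\begin{rmk}[Comparison of proofs]\label{rmk:compare}
Our proof fixes $\lambda > \max\{\alpha(\hat A),0\}$ and a positive vector $w$ with $w^\top \hat A < \lambda w^\top$, and works in the norm $\sum_i w_i |x_i|_i$.
Compared with \cite{YL}, this has three effects.
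\begin{itemize}
	\item The distance between two trajectories obeys a scalar inequality. The auxiliary linear system and the vector comparison principle \cite[Lemmas~4 and~8]{YL} drop out.
	\item The slack in $w^\top \hat A < \lambda w^\top$ absorbs the upper limit in \eqref{eq:hyp}, and the transient costs only a constant factor. Neither the continuity of $\alpha$ nor the invariance of entropy under restarting \cite[Lemma~1]{YL} is used.
	\item There is a single length scale, so one packing estimate replaces the grids and the intermediate entropy bound \cite[Lemmas~5 and~6]{YL}.
\end{itemize}
A second route can be assembled from the contraction literature.
One takes weights from the Perron vectors of a perturbation of $\hat A$ \cite[Lemma~1]{DPB}, bounds the matrix measure of the full Jacobian by \cite[Th.~2]{RBS}, and applies the upper bound in \eqref{eq:tv}.
That bound then needs a proof of its own, since \cite{YL} derives it from Theorem~\ref{thm:inter}.
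Our argument is a direct form of this route.
It needs no Perron--Frobenius theory, and the single computation \eqref{eq:key} takes the place of the block inequality, the convexity of $\mu$ and Coppel's inequality.
\end{rmk}

\begin{eg}
Consider $\dot x_1 = 2x_2$, $\dot x_2 = x_1$, as in \cite[Example~3]{YL}, and let $\hat A$ be the system matrix.
Then $\alpha(\hat A) = \sqrt2$, while the matrix measure for the $\infty$-norm is $2$.
For $\lambda > \sqrt2$, formula \eqref{eq:w} below gives $w = (\lambda+1,\lambda+2)/(\lambda^2-2)$.
In the norm $w_1|x_1| + w_2|x_2|$, the matrix measure is $\max\{w_2/w_1,\, 2w_1/w_2\}$, which tends to $\sqrt2$ as $\lambda \searrow \sqrt2$.
The weights thus close the gap between the matrix measure and the spectral abscissa.
\end{eg}

\section{An alternative upper bound on entropy}\label{sec:alt}
One may also take the convex hull just once, at some time $\tau \geq t_0$, and let the system transport it.
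This produces the sets $D_{t,\tau} := \xi(t,\tau,\co(K_\tau))$ for $t \geq \tau$.

\begin{prop}\label{prop:alt}
Under the assumptions of Section~\ref{sec:pre}, the bound \eqref{eq:main} also holds for every $\hat A \in \R^{m \times m}$ such that
\begin{equation}\label{eq:alt}
	\inf_{\tau \geq t_0} \max_{1 \leq i,j \leq m}
	\Bigl( \limsup_{t \to \infty} \max_{v \in D_{t,\tau}} a_{ij}(t,v) - \hat a_{ij} \Bigr) \leq 0.
\end{equation}
\end{prop}

The case $m = 1$ gives \cite[Prop.~2]{YL}.
For general $m$, \cite[Prop.~3]{YL} assumes \eqref{eq:alt} with $\sup_{t \geq \tau}$ in place of the upper limit, so it follows as well.
Proposition~\ref{prop:alt} is proved in Appendix~\ref{apx:alt} and is not used for the main results.

\section{Proofs of main results}\label{sec:proof}
We prove Theorem~\ref{thm:inter} first and then Theorem~\ref{thm:tv}.

\subsection{Proof of Theorem~\ref{thm:inter}}\label{ssec:inter-pf}
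Fix $\lambda > \max\{\alpha(\hat A),0\}$.
It suffices to show that $h(f,t_0,K) \leq n\lambda$.

\medskip\noindent\emph{Step 1: Choice of norm.}
All eigenvalues of $M := \hat A - \lambda I$ have negative real part, so the integral
\begin{equation}\label{eq:w}
	w^\top := \int_0^\infty \one^\top e^{Ms}\, ds
\end{equation}
converges and $w^\top M = -\one^\top$, that is, $w^\top \hat A + \one^\top = \lambda w^\top$.
As $M$ is Metzler, $M + cI \geq 0$ for some $c > 0$.
Then $e^{Ms} = e^{-cs} e^{(M+cI)s} \geq e^{-cs} I$, so every $w_i$ is positive.
We compute the entropy in the norm
\[
	|u| := \sum_{i=1}^m w_i |u_i|_i .
\]

Let $\delta := 1/\sum_i w_i$.
By \eqref{eq:hyp}, there is a $t_1 \geq t_0$ such that $a_{ij}(t,v) \leq \hat a_{ij} + \delta$ for all $i,j$, all $t > t_1$ and all $v \in \co(K_t)$.
For these $t$ and $v$, we get $w^\top A(t,v) \leq w^\top \hat A + \one^\top = \lambda w^\top$.
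For $t \in [t_0,t_1]$, the sets $\co(K_t)$ lie in one ball, on which the Jacobian is uniformly bounded.
Hence
\begin{equation}\label{eq:weighted}
	w^\top A(t,v) \leq (\lambda + b(t))\, w^\top
	\qquad \forall\, t \geq t_0,\ v \in \co(K_t),
\end{equation}
where $b$ is a nonnegative constant on $[t_0,t_1]$ and zero afterwards.

\medskip\noindent\emph{Step 2: Trajectory separation.}
For $x,\bar x \in K$, let $z(t) := \xi(t,t_0,\bar x) - \xi(t,t_0,x)$ and $V(t) := |z(t)|$.
These functions are locally absolutely continuous.
Thus, at almost every $t > t_0$, the derivative $\dot V(t)$ exists and both solutions satisfy \eqref{eq:sys}.
Fix such a $t$, and write $z_i := z_i(t)$.

By the supporting hyperplane theorem, there are linear functionals $\ell_i$ on $\R^{n_i}$ with $\ell_i \leq |\cdot|_i$ and $\ell_i(z_i) = |z_i|_i$; if $z_i = 0$, take $\ell_i = 0$.
For any $v$, the blocks $J_{ij} := \J_{x_j} f_i(t,v)$ satisfy
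\begin{equation}\label{eq:block}
	\ell_i(J_{ij} z_j) \leq a_{ij}(t,v)\, |z_j|_j .
\end{equation}
For $i \neq j$, this follows from the definition of $\|\cdot\|_{ij}$.
For $i = j$, divide
\[
	s\, \ell_i(J_{ii} z_i) = \ell_i\bigl((I + sJ_{ii}) z_i\bigr) - |z_i|_i \leq \bigl(\|I + sJ_{ii}\|_{ii} - 1\bigr) |z_i|_i
\]
by $s > 0$ and let $s \searrow 0$.

Put $\ell(u) := \sum_i w_i \ell_i(u_i)$.
The function $s \mapsto V(s) - \ell(z(s))$ is nonnegative and vanishes at $s = t$, so $\dot V(t) = \ell(\dot z(t))$.
Apply the mean value theorem to the scalar function $\ell(f(t,\cdot))$ on the segment joining the two states at time $t$.
It gives a point $v \in \co(K_t)$ with $\ell(\dot z(t)) = \ell(\J_x f(t,v)\, z(t))$.
With this $v$, \eqref{eq:block} and \eqref{eq:weighted} yield
\begin{equation}\label{eq:key}
	\dot V(t) = \sum_{i,j} w_i\, \ell_i(J_{ij} z_j)
	\leq \sum_{i,j} w_i\, a_{ij}(t,v)\, |z_j|_j
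	\leq (\lambda + b(t))\, V(t).
\end{equation}
By Gr\"onwall's inequality, with $C := \exp \int_{t_0}^{t_1} b(s)\, ds$,
\begin{equation}\label{eq:sep}
	|\xi(t,t_0,\bar x) - \xi(t,t_0,x)| \leq C e^{\lambda (t-t_0)} |\bar x - x|
	\qquad \forall\, t \geq t_0,\ x,\bar x \in K.
\end{equation}

\medskip\noindent\emph{Step 3: Counting.}
Given $T,\varepsilon > 0$, let $r := \varepsilon e^{-\lambda T}/C$ and $R := \max_{x \in K} |x|$.
Suppose that the points of $E \subset K$ are at mutual distances at least $r$.
The open balls of radius $r/2$ around them are disjoint and lie in a ball of radius $R + r/2$.
Comparing volumes shows that $E$ has at most $(1 + 2R/r)^n$ points.
Take such a set $E$ of largest cardinality.
Every point of $K$ is then at distance less than $r$ from $E$, so $E$ is $(T,\varepsilon)$-spanning by \eqref{eq:sep} and $\lambda > 0$.
Therefore
\[
	S(T,\varepsilon) \leq \bigl(1 + 2RC e^{\lambda T}/\varepsilon\bigr)^n,
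\]
and $h(f,t_0,K) \leq n\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}\label{ssec:tv-pf}
The upper bound is trivial if $\hat\mu = +\infty$.
Otherwise, it is Theorem~\ref{thm:inter} with $m = 1$ and $\hat A = \max\{\hat\mu,0\}$.

For the lower bound, we follow the volume argument of \cite{YL}.
Since $h(f,t_0,K) \geq 0$, it suffices to show that $h(f,t_0,K) \geq c$ for each real $c < \check\chi$.
The trace of the Jacobian is at least $c$ on $K_t$ from some time on, and is uniformly bounded on $K_t$ up to that time.
By Liouville's formula, there is thus a $\kappa > 0$ such that
\[
	\det \J_x \xi(t_0+T,t_0,x)
	= \exp \int_{t_0}^{t_0+T} \tr\bigl(\J_x f(t,\xi(t,t_0,x))\bigr)\, dt
	\geq \kappa e^{cT}
	\qquad \forall\, x \in K,\ T \geq 0.
\]
The solution map is injective, so a change of variables gives $\vol(K_{t_0+T}) \geq \kappa e^{cT} \vol(K)$.
On the other hand, $K_{t_0+T}$ is covered by $S(T,\varepsilon)$ translates of the ball $B_\varepsilon$ of radius $\varepsilon$.
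Hence $S(T,\varepsilon) \geq \kappa e^{cT} \vol(K)/\vol(B_\varepsilon)$.
As $\vol(K) > 0$, we conclude that $h(f,t_0,K) \geq c$. \qed

\section{Conclusion}\label{sec:end}
We proved the entropy bound of Yang and Liberzon for interconnected systems, under its original hypotheses, by building the comparison matrix into the norm.
In that norm, the theorem reduces to the Lipschitz estimate \eqref{eq:sep} and a packing argument.
Any bounded time interval affects only the constant in this estimate, which is why upper limits suffice in both Theorem~\ref{thm:inter} and Proposition~\ref{prop:alt}.
The proof assigns the same growth rate to all $n$ directions.
A question for further work is whether an equally short argument can assign different rates to the subsystems of a cascade.

\appendix
\section{Proof of Proposition~\ref{prop:alt}}\label{apx:alt}
Since $a_{ij} \geq 0$ for $i \neq j$, condition \eqref{eq:alt} forces $\hat A$ to be Metzler.
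Choose $\lambda$, $w$, $\delta$ and the norm as in Section~\ref{ssec:inter-pf}, and choose $\tau$ for which the maximum over $i,j$ in \eqref{eq:alt} is less than $\delta$.
Let $D_t := \co(K_t)$ for $t \in [t_0,\tau]$ and $D_t := D_{t,\tau}$ for $t > \tau$.
These sets are uniformly bounded on bounded time intervals, and $a_{ij}(t,\cdot) \leq \hat a_{ij} + \delta$ on $D_t$ for all large $t$.
As in Step~1, we obtain \eqref{eq:weighted} with $D_t$ in place of $\co(K_t)$.

Let $x,\bar x \in K$, and let $y,\bar y$ be the corresponding states at time $\tau$.
On $[t_0,\tau]$, Step~2 applies unchanged and gives \eqref{eq:sep}.
For $t \geq \tau$ and $\theta \in [0,1]$, put
\[
	v_\theta(t) := \xi(t,\tau,y + \theta(\bar y - y)) \in D_t,
	\qquad
	z_\theta(t) := \partial_\theta v_\theta(t).
\]
The variational equation reads $\dot z_\theta = \J_x f(t,v_\theta)\, z_\theta$, with $z_\theta(\tau) = \bar y - y$.
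Using it in place of the mean value theorem in Step~2, we obtain \eqref{eq:key} for $V = |z_\theta|$ and almost every $t > \tau$.
Hence $|z_\theta(t)| \leq C e^{\lambda(t-\tau)} |\bar y - y|$, and
\[
	|\xi(t,t_0,\bar x) - \xi(t,t_0,x)|
	\leq \int_0^1 |z_\theta(t)|\, d\theta
	\leq C^2 e^{\lambda(t-t_0)} |\bar x - x|
	\qquad \forall\, t \geq \tau.
\]
As $C \geq 1$, the estimate \eqref{eq:sep} holds for all $t \geq t_0$ with $C^2$ in place of $C$, and Step~3 completes the proof. \qed

\end{document}
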